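\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\db}{\bar\partial}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Analyticity of the Spiked Wigner Detection Exponent\\
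at a Continuous Threshold Characterizes the Gaussian\\
Among Symmetric Sub-Gaussian Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a rank-one signal in an $N\times N$ Gaussian noise matrix, whose
coordinates are independent copies of $X$. Let $\cE_X(\lambda)$ be the limit
of $N^{-1}$ times the relative entropy of pure noise with respect to the
observation at signal-to-noise ratio $\lambda$. Assume that $X$ is symmetric
and sub-Gaussian with unit variance, and that the detection transition is
continuous, in the sense that the scalar mutual information exceeds
$s/2-s^2/4$ at every SNR $s>0$. We prove that $\cE_X$ is analytic from the
right at the threshold $\lambda=1$ if and only if $X$ is Gaussian.

For every other prior in this class, the threshold expansion is Gevrey--1 and
divergent. We compute its large-order behavior, including the constant, from
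the fourth cumulant of $X$ and the behavior of $\E e^{zX}$ at its nearest
complex zeros, which may have any multiplicity. The exponent is given by a
Parisi variational formula, and we show that for every bounded prior in the
class the minimizer has full replica symmetry breaking just above the
threshold. The proof solves the optimality equations at complex SNR and
extracts coefficients with the Cauchy--Pompeiu formula. In contrast, for a
bounded symmetric prior with a nondegenerate discontinuous transition, the
exponent is analytic from the right at its threshold.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\mathbf X\in\R^N$ have independent coordinates distributed as $X$, and
consider the Gaussian channel
\begin{equation}
 \mathbf Y=\sqrt{\frac{\lambda}{2N}}\,\mathbf X\mathbf X^{\mathsf T}+\mathbf Z,
 \label{eq:channel}
\end{equation}
where the $N^2$ entries of $\mathbf Z$ are independent standard Gaussians,
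independent of $\mathbf X$. The symmetric part of $\mathbf Y$ is the usual
spiked Wigner matrix. Write $\Pp_\lambda$ for the law of $\mathbf Y$ and define
the \emph{detection exponent}
\begin{equation}
 \cE_X(\lambda)=\lim_{N\to\infty}\frac1N D_{\mathrm{KL}}(\Pp_0\,\|\,\Pp_\lambda).
 \label{eq:exponent}
\end{equation}
The limit exists by Lemma~\ref{lem:truncation}. It is the exponent in Stein's
lemma. Indeed, for bounded $X$ the log-likelihood ratio concentrates under
$\Pp_0$, so the best test of a fixed level misses the signal with probability
$e^{-N\cE_X(\lambda)+o(N)}$.

The location of the detection threshold is well understood
\cite{PWBM,EKJ}, and so is the relative entropy in the opposite direction. Let
$I_X(s)=I(X;\sqrt sX+Z)$ and $D(s)=\frac s2\E X^2-I_X(s)$. Lelarge and Miolane
\cite{LM} proved, for general priors, the scalar formula
\begin{equation}
 \lim_{N\to\infty}\frac1N D_{\mathrm{KL}}(\Pp_\lambda\,\|\,\Pp_0)
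 =\sup_{s\geq0}\Bigl\{D(s)-\frac{s^2}{4\lambda}\Bigr\}.
 \label{eq:forward}
\end{equation}
Near a continuous threshold, \eqref{eq:forward} is governed by the low-SNR
expansion of $I_X$. Zhang \cite{Zhang} recently showed that, for sub-Gaussian
inputs, this expansion converges only when $X$ is Gaussian. The obstruction
comes from the complex zeros of $M(z)=\E e^{zX}$.

We ask whether the same rigidity holds for the error exponent
\eqref{eq:exponent}. Under $\Pp_0$ the posterior distribution is a spin glass,
and $\cE_X$ is given by a Parisi formula \cite{Panchenko,Chen}. This is an
infimum over probability measures of a functional defined by a nonlinear
parabolic equation. The argument of \cite{Zhang} splits one Gaussian integral
into a sum over poles, and no such splitting is available here. When $X$ is a
random sign, the spin glass is the Sherrington--Kirkpatrick (SK) model.
Crisanti and Rizzo \cite{CR} computed thirty orders of its critical expansion.
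They predicted that it diverges because of the complex singularities of
$\log\cosh$, and guessed a Borel singularity at $-\pi^2/8$. Our subject is how
the threshold singularity depends on the prior.

We assume throughout that
\begin{equation}
 X\overset{d}{=}-X,\qquad \E X^2=1,\qquad
 \E e^{\beta X^2}<\infty\ \text{ for some }\beta>0.
 \label{eq:prior}
\end{equation}
We call the transition \emph{continuous} if
\begin{equation}
 D(s)<\frac{s^2}{4}\qquad\text{for all }s>0,
 \label{eq:continuous}
\end{equation}
that is, if $s=0$ is the only maximizer in \eqref{eq:forward} at $\lambda=1$.
Gaussian, uniform and sign priors satisfy \eqref{eq:continuous}, and so do
their normalized independent sums (Section~\ref{sec:completion}).

\begin{theorem}[Threshold rigidity]
\label{thm:main}
Under \eqref{eq:prior} and \eqref{eq:continuous},
\[
 \cE_X\text{ is analytic from the right at }\lambda=1
 \quad\Longleftrightarrow\quad X\text{ is Gaussian}.
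\]
The left side means that $\cE_X$ coincides on some interval $[1,1+\varepsilon)$
with a function holomorphic near $1$.
\end{theorem}

The convenient expansion variable is $\tau=1-\lambda^{-1/2}$. For the Gaussian
prior and $\lambda\geq1$,
\begin{equation}
 \cE_X(\lambda)=-\frac12\log(1-\tau)-\frac\tau2-\frac{\tau^2}4
 =\sum_{n\geq3}\frac{\tau^n}{2n}.
 \label{eq:gaussian}
\end{equation}
For any other prior satisfying \eqref{eq:prior}, the function $M$ has zeros.
Let $\rho$ be their smallest modulus, and let $k$ be the largest multiplicity
of a zero on $|z|=\rho$. Let $\mathcal Z$ contain one point from each pair
$\pm z$ of zeros of modulus $\rho$ and multiplicity $k$. Let $r_k$ be the
largest root of the Hermite polynomial $\He_k$, so that $r_1=0$. Finally, set
\begin{equation}
 \kappa=\E X^4-3,\qquad c_X=1-\frac\kappa2+\frac{\kappa^2}4,\qquad
 b_z=\frac{M^{(k+1)}(z)}{(k+1)M^{(k)}(z)}.
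 \label{eq:constants}
\end{equation}

\begin{theorem}[Large-order behavior]
\label{thm:coefficients}
Let $X$ be non-Gaussian and satisfy \eqref{eq:prior} and
\eqref{eq:continuous}. There are real numbers $e_n$ and constants
$C,\varepsilon>0$ such that
\begin{equation}
 \Bigl|\cE_X(\lambda)-\sum_{j<n}e_j\tau^j\Bigr|\leq C^{n+1}n!\,\tau^n,
 \qquad n\geq0,\quad 0<\tau<\varepsilon.
 \label{eq:gevrey}
\end{equation}
The series begins with
$\frac16\tau^3+(\frac18-\frac\kappa8+\frac{\kappa^2}{48})\tau^4$. As
$n\to\infty$,
\begin{equation}
 e_n=\frac{(2n-1)!!}{n}\,e^{r_k\sqrt{2n}-r_k^2/4}
 \Bigl(\sum_{z\in\mathcal Z}z^{-2n}e^{c_Xz^2/2-b_zz}+o(\rho^{-2n})\Bigr).
 \label{eq:large-order}
\end{equation}
Moreover, $\limsup_n|e_n/n!|^{1/n}=2/\rho^2$.
\end{theorem}

The proof also identifies the minimizer in the Parisi formula, which is
recalled in \eqref{eq:parisi}. For the SK model, full replica symmetry
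breaking was proved by Zhou \cite{Zhou} near the critical temperature and by
Lopatto \cite{Lopatto} at all lower temperatures. Near the threshold it holds
for every bounded prior in our class.

\begin{theorem}[Full replica symmetry breaking]
\label{thm:frsb}
Let $X$ be bounded and satisfy \eqref{eq:prior} and \eqref{eq:continuous}. For
$\lambda>1$ close to $1$, the unique minimizing measure in \eqref{eq:parisi}
has support $[0,s]$, where $s\sim(\lambda-1)/2$. It consists of a continuous
density, positive on $(0,s)$, and one atom at $s$ of mass
$1-\kappa^2s/2+O(s^{3/2})$.
\end{theorem}

A discontinuous transition behaves in the opposite way.

\begin{theorem}[Discontinuous transitions]
\label{thm:first-order}
Let $X$ be bounded and satisfy \eqref{eq:prior}. Suppose that
$\lambda_c=\inf_{s>0}s^2/(4D(s))$ is less than $1$, that the infimum is attained
at a single point $s_*$, and that $2D''(s_*)<1/\lambda_c$. Then $\cE_X$ vanishes
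on $(0,\lambda_c]$ and is analytic from the right at $\lambda_c$, with a zero of
order exactly two.
\end{theorem}

There are three steps in the proof of Theorem~\ref{thm:coefficients}. We first
rescale the support $[0,s]$ of the minimizer to $[0,1]$ and solve the
optimality equations by a contraction. This works for complex $s$ and for
terminal data with large derivatives. Next, we smooth the logarithmic terminal
condition across the cuts that start at the nearest zeros of $M$. The result is
a function of complex $\tau$ that is exponentially close to $\cE_X$ on the
positive axis and has an exponentially small $\db$-derivative. Last,
stationarity of the Parisi functional reduces this derivative to one integral
along the cuts, which we evaluate.

Reading large-order coefficients from an exponentially small discontinuity goes
back to Bender and Wu \cite{BW}. Encoding a Gevrey series in a
$\db$-derivative is Dyn'kin's pseudoanalytic extension \cite{Dynkin}. The role
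of the zeros of $M$ and their Hermite splitting are taken from \cite{Zhang}. The
optimality equations are classical in physics \cite{SD,CR}, and the variational
tools of Section~\ref{sec:parisi} come from \cite{AC,JT16,JT17}.

Section~\ref{sec:parisi} recalls the Parisi formula, and
Section~\ref{sec:marginal} solves the optimality equations.
Section~\ref{sec:zeros} constructs the smoothed problem, which
Section~\ref{sec:actual} compares with $\cE_X$.
Section~\ref{sec:coefficients} computes the coefficients.
Section~\ref{sec:first-order} treats discontinuous transitions, and
Section~\ref{sec:completion} finishes the proofs and gives examples.

\paragraph{Notation.}
We write $B$ for standard Brownian motion, $Z$ for a standard Gaussian,
$\gamma_h$ for the $N(0,h)$ density, $\gamma=\gamma_1$, and
$P_hf=\gamma_h*f$. The Wirtinger derivatives are $\partial$ and $\db$, and
$\mathrm dA$ is area measure on $\C$. The positive constants $c,C$ may change
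from line to line. They never depend on $s$ or $n$.

\section{The Parisi formula and truncation of the prior}
\label{sec:parisi}

Set $Q(s,z)=\E e^{zX-sX^2/2}$ and $\Lambda=\log Q$. By \eqref{eq:prior}, $Q$ is
holomorphic on $\{|s|<\beta\}\times\C$ and even in $z$. Where $\Lambda$ is
defined,
\begin{equation}
 \Lambda_s+\tfrac12(\Lambda_{zz}+\Lambda_z^2)=0.
 \label{eq:Lambda}
\end{equation}
For $s>0$, the function $Q(s,\cdot)$ is the density of the law of $sX+B_s$
relative to that of $B_s$, and the $z$-derivatives of $\Lambda$ are the
posterior cumulants. We have $D(s)=\E(Q\Lambda)(s,B_s)$, and the I--MMSE
identity \cite{GSV} reads
\begin{equation}
 2D'(s)=\E\Lambda_z(s,sX+B_s)^2.
 \label{eq:immse}
\end{equation}

\subsection{Bounded priors}

In this subsection $X$ is bounded, symmetric and nonconstant, with
$\E X^2\leq1$. Let $\alpha$ be the distribution function of a probability
measure on some interval $[0,S]$. Let $\Phi=\Phi_\alpha$ solve
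\[
 \Phi_t+\tfrac12(\Phi_{xx}+\alpha(t)\Phi_x^2)=0,\qquad
 \Phi(S,x)=\Lambda(S,x).
\]
By \eqref{eq:Lambda}, enlarging $S$ does not change $\Phi$. All its
$x$-derivatives of positive order are bounded, and $\Phi_{xx}>0$.

The likelihood ratio of \eqref{eq:channel} is the prior average of
$\exp(H_N(x)-\frac12\E H_N(x)^2)$. Under $\Pp_0$, the process $H_N$ is centered
Gaussian with covariance $\lambda(x\cdot x')^2/(2N)$. Thus $-\cE_X$ is a free
energy with self-overlap correction. Chen's Parisi formula
\cite[Theorem~1.1]{Chen}, written in the usual PDE form, states that
\begin{equation}
 -\cE_X(\lambda)=\inf_\alpha\cP_\lambda(\alpha),\qquad
 \cP_\lambda(\alpha)=\Phi_\alpha(0,0)
 +\frac1{2\lambda}\int_0^\infty t(1-\alpha(t))\dd t.
 \label{eq:parisi}
\end{equation}

It\^o's formula gives the control representation of \cite{AC,JT16},
\begin{equation}
 \Phi_\alpha(0,0)=\max_u\E\Bigl[\Lambda\Bigl(S,B_S+\int_0^S\alpha u\dd t\Bigr)
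 -\frac12\int_0^S\alpha u^2\dd t\Bigr],
 \label{eq:control}
\end{equation}
where $u$ is bounded and progressively measurable. The maximum is attained at
the martingale $u_t=\Phi_x(t,\xi_t)$, where
$\mathrm d\xi=\alpha u\dd t+\mathrm dB$ and $\xi_0=0$. For this control put
\[
 \Gamma(t)=\E u_t^2,\qquad
 U(r)=\int_0^r\Bigl(\frac t\lambda-\Gamma(t)\Bigr)\dd t.
\]
Then $\Gamma(0)=0$ and $\Gamma'(t)=\E\Phi_{xx}(t,\xi_t)^2$.

\begin{lemma}[Standard optimality test and a density bound]
\label{lem:test}
For every $\alpha'\neq\alpha$,
\begin{equation}
 \cP_\lambda(\alpha')-\cP_\lambda(\alpha)>\frac12\int U\dd(\alpha'-\alpha).
 \label{eq:subgradient}
\end{equation}
Hence $\alpha$ is the unique minimizer if $U\geq0$ and $U$ vanishes on the
support of $\mathrm d\alpha$. Also, if $\alpha(s)=1$ and $t\geq s$, the law of
$\xi_t$ is at most $e^{s/2}$ times the law of $tX+B_t$.
\end{lemma}

\begin{proof}
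Use the optimal control for $\alpha$ in the problem for $\alpha'$. The endpoint
moves by $\Delta=\int(\alpha'-\alpha)u\dd t$, and
\[
 \E\Delta^2=\int_0^S\Bigl(\int_t^S(\alpha'-\alpha)\Bigr)^2\Gamma'(t)\dd t>0,
 \qquad \E[u_S\Delta]=\int(\alpha'-\alpha)\Gamma\dd t.
\]
Strict convexity of $\Lambda(S,\cdot)$ gives
$\Phi_{\alpha'}(0,0)>\Phi_\alpha(0,0)+\frac12\int(\alpha'-\alpha)\Gamma\dd t$.
An integration by parts yields \eqref{eq:subgradient}.

By Girsanov's theorem, the law of $\xi$ on $[0,t]$ has density
\[
 \exp\int_0^t\alpha(r)\dd\Phi(r,B_r)
 =Q(t,B_t)\exp\Bigl(-\int_{[0,s]}\Phi(r,B_r)\dd\alpha(r)\Bigr)
\]
relative to Wiener measure. Jensen's inequality gives
$\Lambda(s,\cdot)\geq-s/2$. Therefore
$\Phi(r,\cdot)\geq P_{s-r}\Lambda(s,\cdot)\geq-s/2$ for $r\leq s$.
\end{proof}

\subsection{Unbounded priors}

Let $\pi_K=\Pp\{|X|\leq K\}$. A subscript $K$ will refer to the law of $X$
conditioned on $|X|\leq K$, for large $K$.

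\begin{lemma}[Truncation]
\label{lem:truncation}
The limit \eqref{eq:exponent} exists, and
\[
 \cE_X=\inf_K(\cE_K-\log\pi_K)=\lim_{K\to\infty}\cE_K.
\]
The function $\cE_X$ is nonnegative, nondecreasing and locally Lipschitz on
$(0,\infty)$. Moreover, $D_K\to D$ locally uniformly.
\end{lemma}

\begin{proof}
For a finite measure $\nu$ let
$F_N(\nu)=\E\log\int e^{H_N-\E H_N^2/2}\dd\nu^{\otimes N}$. Suppose first that
$\nu$ has bounded support. Interpolate between two independent systems of
sizes $N_1,N_2$ and one of size $N=N_1+N_2$, as in \cite{GT}. The self-overlap
terms cancel. The derivative is $\lambda/4$ times the Gibbs average of
$N_1q_1^2+N_2q_2^2-Nq^2$, where $q_1,q_2$ are the block overlaps and
$Nq=N_1q_1+N_2q_2$. This is nonnegative, so $F_N(\nu)$ is superadditive.

Let $\mu$ be the law of $X$. By monotone convergence,
$F_N(\mu|_{[-K,K]})\uparrow F_N(\mu)$, and $F_N(\mu)\leq0$ by Jensen's
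inequality. Hence $F_N(\mu)$ is superadditive and
\[
 -\cE_X=\sup_N\sup_K N^{-1}F_N(\mu|_{[-K,K]})=\sup_K(\log\pi_K-\cE_K),
\]
where the last expression increases with $K$. By \eqref{eq:parisi}, each
$\cE_K$ is convex and nonincreasing in $1/\lambda$. The same holds for the
finite limit $\cE_X$.

Finally, apply the chain rule to the indicator of $\{|X|\leq K\}$. It shows
that $I_X(s)-\pi_KI_K(s)$ lies between $0$ and the binary entropy of $\pi_K$
plus $\frac s2\E[X^2;|X|>K]$. This proves the last assertion.
\end{proof}

\section{The optimality equations at complex SNR}
\label{sec:marginal}

\subsection{Solvability and stability}

Let $\cG$ be the Banach space of even functions $g:\R\to\C$ with bounded
continuous derivatives of orders $1,\dots,6$. Its norm is $|g(0)|$ plus the
supremum norms of these derivatives. For $g\in\cG$ and $m\in C([0,1];\C)$
consider
\begin{equation}
 \phi_\theta+\tfrac12(\phi_{yy}+m(\theta)\phi_y^2)=0,\qquad \phi(1,y)=g(y),
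 \label{eq:pde}
\end{equation}
on $[0,1]\times\R$. Write $v_i=\partial_y^i\phi$ and define
\[
 \mathrm dW_\theta=W_\theta\,m(\theta)v_1(\theta,B_\theta)\dd B_\theta,\quad W_0=1,
 \qquad \av f_\theta=\E[W_\theta f(\theta,B_\theta)].
\]
The Brownian motion is real, but $W$ may be complex. With
$\cL=\partial_\theta+\frac12\partial_y^2+mv_1\partial_y$, It\^o's formula and
\eqref{eq:pde} give
\begin{equation}
 \frac{\mathrm d}{\mathrm d\theta}\av f_\theta=\av{\cL f}_\theta,\qquad
 \cL v_1=0,\quad \cL v_2=-mv_2^2,\quad \cL v_3=-3mv_2v_3.
 \label{eq:ito}
\end{equation}
The equation to be solved is the marginality condition
\begin{equation}
 m=\cM(m),\qquad
 \cM(m)(\theta)=\frac{\av{v_3^2}_\theta}{2\av{v_2^3}_\theta}.
 \label{eq:marginal}
\end{equation}
For a solution we put
\begin{equation}
 \omega[g]=v_2(0,0),\qquad J=\int_0^1\theta(1-m(\theta))\dd\theta,\qquad
 \Pi[g]=\phi(0,0)+\tfrac12J\omega^2.
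 \label{eq:outputs}
\end{equation}

We use the weight and norms
\[
 w(\theta,y)=\Bigl((1+\theta)^{-1/2}e^{y^2/(2+2\theta)}\Bigr)^{1/12},\qquad
 \|f\|_j=\sup\frac{|f|}{w^j},\quad 0\leq j\leq6.
\]
For terminal data the supremum is taken at $\theta=1$. The function $w^{12}$ is
space-time harmonic. By Jensen's inequality,
$P_{\vartheta-\theta}w(\vartheta)^j\leq w(\theta)^j$ for $j\leq12$. Define
\[
 \cT f(\theta)=P_{1-\theta}f,\qquad
 \cK f(\theta)=\int_\theta^1\partial_yP_{\vartheta-\theta}f(\vartheta)\dd\vartheta.
\]
Since $|\partial_yP_hf|\leq h^{-1/2}(P_h|f|^2)^{1/2}$, we have
\begin{equation}
 \|\cT f\|_j\leq\|f\|_j,\qquad \|\cK f\|_j\leq2\|f\|_j.
 \label{eq:operators}
\end{equation}

Let $L\geq1$ and $s\in\C\setminus\{0\}$. We call $g\in\cG$
\emph{$(s,L)$-admissible} if
\begin{equation}
 \|g^{(i)}\|_0\leq L|s|^{-i/2}\ \ (i=1,2,3),\qquad
 \|g''-s\|_1\leq L|s|^2,\qquad \|g'''-\kappa s^2y\|_1\leq L|s|^3.
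 \label{eq:admissible}
\end{equation}
Thus $g$ is nearly quadratic where Brownian motion usually goes, and may be
steep far away. As $g'(0)=0$, we also have $\|g'\|_1\leq C|s|$.

\begin{proposition}[Solution of the marginality condition]
\label{prop:marginal}
Fix $L$, let $|s|$ be small, and let $g$ be $(s,L)$-admissible. Then
\eqref{eq:marginal} has a unique solution with
$\|m\|_\infty\leq|s|^{1/2}/(16L)$. The quantities $m,\omega,\Pi$ are holomorphic
in $g$ on the interior of the admissible set, and they are real when $g$ is
real. Uniformly in $g$ and $\theta$,
\begin{gather}
 m(\theta)=\tfrac12\kappa^2s\theta+O(|s|^{3/2}),\qquad
 \omega=\E g''(Z)+\tfrac14\kappa^2s^3+O(|s|^{7/2}),
 \label{eq:m-omega}\\
 \av{v_2^2}_\theta=\omega^2,\qquad \av{v_1^2}_\theta=\omega^2\theta.
 \label{eq:flat}
\end{gather}
If $\tilde g$ is also admissible, then
\begin{equation}
 |\omega[g]-\omega[\tilde g]|+|\Pi[g]-\Pi[\tilde g]|\leq|s|^{-C}d(g,\tilde g),
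 \qquad d(g,\tilde g)=\sum_{i=0}^3\|g^{(i)}-\tilde g^{(i)}\|_1.
 \label{eq:stability}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the equation for fixed $m$.}
Let $\|m\|_\infty<|s|^{1/2}/(8L)$. The Duhamel forms of \eqref{eq:pde} and of its
derivatives are
\begin{equation}
\begin{gathered}
 v_1=\cT g'+\tfrac12\cK(mv_1^2),\qquad v_2=\cT g''+\cK(mv_1v_2),\\
 v_3=\cT g'''+\cK(mv_1v_3+mv_2^2).
\end{gathered}
 \label{eq:duhamel}
\end{equation}
By \eqref{eq:operators}, the first equation is a contraction with constant
$1/2$ on the ball $\|v_1\|_0\leq2L|s|^{-1/2}$. Its solution is odd in $y$ and
holomorphic in $(m,g)$. It determines $\phi$ by
$\phi(\theta)=P_{1-\theta}g+\frac12\int_\theta^1P_{\vartheta-\theta}(mv_1^2)(\vartheta)\dd\vartheta$.

We have $\|mv_1\|_0\leq1/4$. So $f\mapsto\cK(mv_1f)$ has norm at most $1/2$ for
each $\|\cdot\|_j$. Every differentiated equation is linear in its highest
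derivative, with this same operator. Hence $v_1,\dots,v_6$ exist and are bounded
and continuous, which justifies \eqref{eq:ito}. From \eqref{eq:duhamel} we
obtain in turn
\begin{equation}
\begin{gathered}
 \|v_1\|_j\leq2\|g'\|_j,\qquad \|v_2\|_j\leq2\|g''\|_j,\qquad
 \|v_3\|_0\leq C|s|^{-3/2},\\
 \|v_2-s\|_2+\|v_3\|_2\leq C|s|^2,\qquad
 \|v_3-\kappa s^2y\|_3\leq C|s|^{5/2}.
\end{gathered}
 \label{eq:v-bounds}
\end{equation}

\emph{Step 2: the fixed point.}
Since $mv_1$ is bounded by $1/4$, we have $\E|W_\theta|^4\leq C$ and $\av1=1$.
Also $\E w(\theta,B_\theta)^{12}=1$. Thus $|\av f_\theta|\leq C\|f\|_j$ for
$j\leq6$. Equation \eqref{eq:ito} gives $\av{y^2}_\theta=\theta+O(|s|)$, and
\eqref{eq:v-bounds} then gives
\[
 \av{v_2^3}_\theta=s^3+O(|s|^4),\qquad
 \av{v_3^2}_\theta=\kappa^2s^4\theta+O(|s|^{9/2}).
\]
So $\cM$ is holomorphic on the ball of Step~1, and there
$\cM(m)=\frac12\kappa^2s\theta+O(|s|^{3/2})$. By Cauchy's estimate, its
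derivative has norm $O(|s|^{1/2})$ on the ball of half the radius. It is a
contraction of that ball. Holomorphy and reality pass from the iterates to the
fixed point.

The formula for $\omega$ follows from
\[
 \omega=\E g''(Z)+\int_0^1m(\theta)\,\E(v_2^2+v_1v_3)(\theta,B_\theta)\dd\theta,
\]
because the inner expectation is $s^2+O(|s|^3)$. By \eqref{eq:ito} and
\eqref{eq:marginal},
$\av{v_2^2}'=\av{v_3^2}-2m\av{v_2^3}=0$ and $\av{v_1^2}'=\av{v_2^2}$. Since
$v_1(0,0)=0$, this proves \eqref{eq:flat}.

\emph{Step 3: stability.}
Keep $m$ fixed and subtract the two copies of \eqref{eq:duhamel}. In each
product, estimate the difference in $\|\cdot\|_1$ and the other factors in
$\|\cdot\|_0$. This gives $\|v_i-\tilde v_i\|_1\leq|s|^{-C}d(g,\tilde g)$ for
$i\leq3$. Next,
\[
 \mathrm d(W-\widetilde W)
 =\bigl((W-\widetilde W)mv_1+\widetilde Wm(v_1-\tilde v_1)\bigr)\dd B.
\]
It\^o's isometry and Gronwall's inequality give
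$\|W_\theta-\widetilde W_\theta\|_{L^2}\leq C\|v_1-\tilde v_1\|_1$. Therefore
$\cM(m)$, $v_2(0,0)$ and $\phi(0,0)$ change by at most $|s|^{-C}d(g,\tilde g)$.
By the contraction property, a bound of this form holds for the two fixed
points. Finally, $v_2(0,0)$ and $\phi(0,0)-\E g(Z)$ are bounded and holomorphic
in $m$. Their Lipschitz constants on the half ball are $O(|s|^{-1/2})$, and
\eqref{eq:stability} follows.
\end{proof}

The parameters $s$ and $L$ do not occur in \eqref{eq:pde} or
\eqref{eq:marginal}. By uniqueness, the outputs for a given $g$ do not change
when $L$ is doubled or $s$ is moved slightly.

\subsection{Stationarity and the terminal density}

\begin{lemma}[Two exact identities]
\label{lem:stationary}
In the setting of Proposition~\ref{prop:marginal}, the derivative in a
direction $\dot g$ satisfies
\begin{equation}
 \dot\Pi=\av{\dot g}_1+J\omega\dot\omega.
 \label{eq:variation}
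\end{equation}
Moreover,
\begin{equation}
 \av{yg'-g''-(g')^2}_1=-2J\omega^2.
 \label{eq:scaling}
\end{equation}
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:pde} gives $\cL\dot\phi=-\frac12\dot mv_1^2$. By
\eqref{eq:flat},
$\dot\phi(0,0)=\av{\dot g}_1+\frac12\omega^2\int\theta\dot m\dd\theta$. The last
term equals $-\frac12\omega^2\dot J$, which proves \eqref{eq:variation}. Next,
$\cL(yv_1-\theta v_2)=m(v_1^2+\theta v_2^2)$. Hence
$\av{yg'-g''}_1=2\omega^2\int\theta m\dd\theta$. Subtract
$\av{(g')^2}_1=\omega^2$.
\end{proof}

We will evaluate $\av\cdot_1$ at distance $|s|^{-1/2}$ from the origin. The
following estimate has a small \emph{relative} error at that distance.

\begin{lemma}[The terminal density]
\label{lem:density}
Suppose in addition that $\|g\|_0\leq L\log(1/|s|)$. Then
$\av f_1=\int fp\dd y$, where
\[
 |p(y)-\gamma(y)|\leq C|s|^{1/2}\log(1/|s|)\,\gamma(y)
 \qquad\text{for }|y|\leq L|s|^{-1/2}.
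\]
\end{lemma}

\begin{proof}
Let $p_\theta(y)=\gamma_\theta(y)\E[W_\theta\mid B_\theta=y]$. Applying
\eqref{eq:ito} to $P_{\theta-\vartheta}f$ gives
\[
 p_\theta=\gamma_\theta-\int_0^\theta\partial_yP_{\theta-\vartheta}
 (mv_1p)_\vartheta\dd\vartheta.
\]
The integral operator has norm at most $1/2$ on $L^\infty_\theta L^1_y$. So $p$
is the sum of its Neumann series, which we estimate in the norm
\[
 [p]_x=\sup_{\theta,y}\sqrt\theta\,e^{xy-x^2\theta/2}|p_\theta(y)|,
 \qquad x\in\R,\quad |x|\leq L|s|^{-1/2}.
\]
The first term has norm $(2\pi)^{-1/2}$. Since
$\int|\gamma_h'(y)|e^{xy-x^2h/2}\dd y\leq h^{-1/2}+|x|$, the operator has norm
at most
\begin{equation}
 \|m\|_\infty\sup_\theta\int_0^\theta\vartheta^{-1/2}
 \bigl((\theta-\vartheta)^{-1/2}+|x|\bigr)\|v_1(\vartheta)\|_\infty\dd\vartheta.
 \label{eq:tilted}
\end{equation}
For the first summand use $\|v_1\|_0\leq2L|s|^{-1/2}$. For the second use
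\eqref{eq:duhamel} and $\|m\|_\infty\leq C|s|$, which give
\[
 \|v_1(\vartheta)\|_\infty\leq\frac{\|g\|_0}{\sqrt{1-\vartheta}}
 +\|m\|_\infty\|v_1\|_0^2\leq\frac{C\log(1/|s|)}{\sqrt{1-\vartheta}}.
\]
Thus \eqref{eq:tilted} is $O(|s|^{1/2}\log(1/|s|))$. Sum the series, and take
$\theta=1$ and $x=y$.
\end{proof}

\section{Zeros of the MGF and a smoothed logarithm}
\label{sec:zeros}

In Sections~\ref{sec:zeros}--\ref{sec:coefficients}, $X$ is non-Gaussian. The
function $M$ is entire of order at most two. If it had no zeros, Hadamard's
theorem would make $\log M$ a quadratic polynomial. Hence $\rho<\infty$. Fix
$R>\rho$ such that $M$ has no zero in $\rho<|z|\leq R$.

\subsection{Hermite splitting}

The natural terminal condition in \eqref{eq:pde} is $\Lambda(s,\sqrt sy)$. To
locate its singularities for large $|y|$, set $G(h,\zeta)=Q(h^2\zeta^2,\zeta)$.
Then $Q(s,\sqrt sy)=G(1/|y|,\sqrt s|y|)$.

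Choose one zero $z$ of $M$ from each pair $\pm z$ on $|z|=\rho$. Let $j=(z,r)$
range over these zeros and over the roots $r$ of $\He_{k(z)}$, where $k(z)$ is
the multiplicity of $z$. Define $b_z$ by \eqref{eq:constants} with $k(z)$ in
place of $k$. The next lemma rewrites the splitting of
\cite[Section~6]{Zhang} in the variables that we need.

\begin{lemma}[Factorization]
\label{lem:factor}
For small $|h|$ and $|\zeta|<R$,
\[
 G(h,\zeta)=e^{H(h,\zeta^2)}\prod_j\Bigl(1-\frac{\zeta^2}{\zeta_j(h)^2}\Bigr),
\]
where $H$ and $\zeta_j$ are holomorphic, $H(h,0)=0$, and
\begin{equation}
 \zeta_j(h)=\frac z{1-rh}\bigl(1+b_zzh^2+O(h^3)\bigr).
 \label{eq:zeta}
\end{equation}
\end{lemma}

\begin{proof}
Put $l=k(z)$. The Hermite generating function gives
\[
 Q(\sigma^2,z+\sigma x)=\frac{M^{(l)}(z)}{l!}\sigma^l
 \bigl(\He_l(x)+b_z\sigma\He_{l+1}(x)+O(\sigma^2)\bigr).
\]
Each root $r$ of $\He_l$ is simple, and $\He_{l+1}(r)=-\He_l'(r)$. So the
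bracket has a holomorphic zero $x(\sigma)=r+b_z\sigma+O(\sigma^2)$. Solving
$\zeta=z+h\zeta\,x(h\zeta)$ gives \eqref{eq:zeta}.

The points $\pm\zeta_j(h)$ are distinct for small $h\neq0$. By Rouch\'e's
theorem they are all the zeros of $G(h,\cdot)$ in $|\zeta|\leq R$. The quotient
of $G$ by the product is therefore zero-free. It is jointly holomorphic by
Cauchy's formula on $|\zeta|=R$. It is also even in $\zeta$ and equals $1$ at
$\zeta=0$.
\end{proof}

\subsection{The terminal data}

Let $\varphi_\eta(x)=\eta^{-2}\varphi(x/\eta)$, where $\varphi$ is a smooth
radial probability density supported in the unit disc. Let $\ell_\eta$ be the
convolution of $\varphi_\eta$ with the principal branch of $\log(1-x)$. By the
mean value property, $\ell_\eta(x)=\log(1-x)$ at distance more than $\eta$ from
$[1,\infty)$. The jump of the logarithm across the cut gives
\begin{equation}
 \nu_\eta(x):=\frac1\pi\db\ell_\eta(x)=\int_1^\infty\varphi_\eta(x-u)\dd u\geq0.
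 \label{eq:nu}
\end{equation}
On bounded sets, $\ell_\eta=O(\log(1/\eta))$, and every derivative of order
$i\geq1$ in $(x,\eta)$ is $O(\eta^{-i})$. Indeed, the differentiated kernel has
integral zero, and $\log(1-x)$ has bounded mean oscillation on discs.

Fix a smooth real function $\chi$ that equals $1$ on a neighborhood of
$[0,\rho^2]$ and vanishes on a neighborhood of $[R^2,\infty)$. For small complex
$s\neq0$ and real $y$, define
\begin{equation}
 g_s(y)=
 \begin{dcases}
 \Lambda(s,\sqrt sy),&|s|y^2<\rho^2/2,\\
 \chi(|s|y^2)\Bigl[H(h,sy^2)+\sum_j\ell_{h^2}\Bigl(\frac{sy^2}{\zeta_j(h)^2}\Bigr)\Bigr],
 &|s|y^2>\rho^2/4,
 \end{dcases}
 \label{eq:gs}
\end{equation}
where $h=1/|y|$ and $\Lambda(0,0)=0$. The two formulas agree on the overlap.
For fixed $y$, each is the holomorphic logarithm of $Q(s,\sqrt sy)$ on the disc
$|s|y^2<\rho^2/2$ that vanishes at $s=0$. We measure the failure of
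\eqref{eq:Lambda} by
\[
 \cR_s=s\,\partial g_s-\tfrac12\bigl(yg_s'-g_s''-(g_s')^2\bigr).
\]
Here $\partial$ and $\db$ act on $s$, and primes act on $y$.

\begin{lemma}[Properties of the terminal data]
\label{lem:data}
There is $L\geq R$ such that the following hold for small $s\neq0$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The function $g_s$ is $(s,L)$-admissible and
$\|g_s\|_0\leq L\log(1/|s|)$. It is real for $s>0$.
\item The map $s\mapsto g_s\in\cG$ is smooth, and each of its derivatives is
bounded by a power of $1/|s|$.
\item Both $\db g_s$ and $\cR_s$ are bounded by a power of $1/|s|$. They vanish
unless $\rho^2-C|s|^{1/2}\leq|s|y^2\leq R^2$.
\item $\E g_s''(Z)=s-s^2+(1-\kappa/2)s^3+O(|s|^4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first the range $\rho^2/4<|s|y^2<R^2$, where $h^2\asymp|s|$. Each
$y$-derivative of $sy^2/\zeta_j^2$ gains a factor $O(h)$, and each derivative of
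$\ell_{h^2}$ loses $O(h^{-2})$. Hence $g_s^{(i)}=O(|s|^{-i/2})$ for $i\geq1$.
Each derivative in $s$ or $\bar s$ loses a further fixed power of $|s|$. Since
$w(1,y)^{-1}\leq e^{-c/|s|}$ whenever $|s|y^2>\rho^2/4$, the weighted bounds in
\eqref{eq:admissible} hold there.

In the inner range, Taylor expansion of the even function $\Lambda(s,\cdot)$
gives
\[
 g_s''=s+O(|s|^2(1+y^2)),\qquad g_s'''=\kappa s^2y+O(|s|^3(1+|y|^3)).
\]
For real $h$, the set $\{\zeta_j(h)^2\}$ is invariant under conjugation, and
$H(h,\cdot)$ and $\ell_\eta$ commute with conjugation. This proves (a) and (b).

If $|s|y^2<\rho^2-C|s|^{1/2}$ in the second case of \eqref{eq:gs}, then
$|sy^2/\zeta_j^2|<1-h^2$ by \eqref{eq:zeta}. So $g_s$ is locally a logarithm of
$Q(s,\sqrt sy)$, and \eqref{eq:Lambda} gives (c).

For (d), let $\mathcal D=\partial_s+\frac12\partial_z^2$. Gaussian averaging of
the Taylor expansion gives
$\E g_s''(Z)=s\sum_{i\leq2}\frac{s^i}{i!}\mathcal D^i\Lambda_{zz}(0,0)+O(|s|^4)$.
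By \eqref{eq:Lambda},
$\mathcal D\Lambda_{zz}=-\Lambda_{zz}^2-\Lambda_z\Lambda_{zzz}$. The three values
$\mathcal D^i\Lambda_{zz}(0,0)$ are therefore $1$, $-1$ and $2-\kappa$.
\end{proof}

\subsection{The formal threshold series}

\begin{lemma}[Classical Cauchy--Pompeiu expansion]
\label{lem:pompeiu}
Let $f$ be bounded and $C^1$ on $0<|x|\leq\delta$, with
$|\db f|\leq Ce^{-c/|x|}$. Set
\[
 f_n=\frac1{2\pi i}\oint_{|x|=\delta}\frac{f(x)}{x^{n+1}}\dd x
 -\frac1\pi\int_{|x|<\delta}\frac{\db f(x)}{x^{n+1}}\dd A(x).
\]
Then $|f(x)-\sum_{j<n}f_jx^j|\leq C^{n+1}n!|x|^n$ for $|x|\leq\delta/2$. If $f$ has
second derivatives bounded by a power of $1/|x|$, then the expansion may be
differentiated once, and $f$ extends to a $C^1$ function at $0$.
\end{lemma}

\begin{proof}
Since $f$ is bounded, the Cauchy--Pompeiu formula holds with no term from the
origin. Insert
$(u-x)^{-1}=\sum_{j<n}x^ju^{-j-1}+x^nu^{-n}(u-x)^{-1}$ and use
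$|u|^{-n}e^{-c/|u|}\leq n!c^{-n}$. For the last assertion, let $F$ be the
remainder of a large order $n$. Apply
$|\nabla F(x)|\leq C(\epsilon^{-1}\sup|F|+\epsilon\sup|\nabla^2F|)$ on the disc of
radius $\epsilon=|x|^{n/2}$ about $x$.
\end{proof}

Put
\[
 \tau(s)=1-\frac{\omega[g_s]}s,\qquad \Pi(s)=\Pi[g_s].
\]
Then $\Pi(s)=O(|s|)$. By \eqref{eq:m-omega} and Lemma~\ref{lem:data}(d),
\begin{equation}
 \tau(s)=s-c_Xs^2+O(|s|^{5/2}).
 \label{eq:tau}
\end{equation}

The ball of radius $|s|^4$ about $g_s$ in $\cG$ consists of $(s,2L)$-admissible
functions. On it, $\omega$ and $\Pi$ are bounded and holomorphic. By Cauchy's
estimates and Lemma~\ref{lem:data}(b), the functions $\tau(s)$ and $\Pi(s)$ are
smooth for $s\neq0$, with derivatives bounded by powers of $1/|s|$. Their
$\db$-derivatives are obtained by differentiating in the direction $\db g_s$.
Thus \eqref{eq:stability} and Lemma~\ref{lem:data}(b),(c) give
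\begin{equation}
 |\db\tau(s)|+|\db\Pi(s)|\leq e^{-c/|s|}.
 \label{eq:dbar-small}
\end{equation}

By Lemma~\ref{lem:pompeiu}, both functions are $C^1$ at $0$, and
$\partial\tau=1+O(|s|)$. So $\tau$ is a local diffeomorphism, and we may define
\[
 \mathsf E(\tau(s))=-\Pi(s).
\]
By \eqref{eq:dbar-small}, Lemma~\ref{lem:pompeiu} applies to $\mathsf E$. We
\emph{define} $e_n$ to be its coefficients. They are real by
Lemma~\ref{lem:data}(a).

\begin{proposition}[The differential of $\mathsf E$]
\label{prop:differential}
For small $s\neq0$,
\begin{equation}
 \boxed{\;\mathrm d\mathsf E=Js\omega\dd\tau-\av{\db g_s}_1\dd\bar s
 -\av{\cR_s}_1\frac{\mathrm ds}s.\;}
 \label{eq:differential}
\end{equation}
In particular, $e_0=e_1=e_2=0$, $e_3=\frac16$ and
$e_4=\frac18-\frac\kappa8+\frac{\kappa^2}{48}$.
\end{proposition}

\begin{proof}
By \eqref{eq:variation},
$\mathrm d\Pi=\av{\partial g_s}_1\dd s+\av{\db g_s}_1\dd\bar s+J\omega\dd\omega$.
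By \eqref{eq:scaling}, $s\av{\partial g_s}_1=\av{\cR_s}_1-J\omega^2$. Substituting
$\mathrm d\omega=\omega\dd s/s-s\dd\tau$ gives \eqref{eq:differential}.

The last two terms of \eqref{eq:differential} are exponentially small. Also
$J=\frac12-\frac16\kappa^2s+o(s)$ and $s\omega=s^2(1-\tau)$. So \eqref{eq:tau}
gives
$Js\omega=\frac12\tau^2+(c_X-\frac12-\frac16\kappa^2)\tau^3+o(\tau^3)$. Integrate
along the positive axis.
\end{proof}

\section{The actual threshold expansion}
\label{sec:actual}

We now assume \eqref{eq:continuous}. Let $s>0$ be small, truncate the prior at
$K=s^{-1/2}$, and put
\[
 \tilde g_s(y)=\Lambda_K(s,\sqrt sy).
\]
The derivatives of $\tilde g_s$ are cumulants of a law on $[-1,1]$. They are
bounded by absolute constants, and $0\leq\tilde g_s''\leq1$. By
\eqref{eq:prior}, $Q_K-Q=O(e^{-c/s})$ on a fixed bidisc about the origin. We use
this estimate when $sy^2$ is small, and the weight $w$ otherwise. The result is
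\begin{equation}
 d(g_s,\tilde g_s)\leq e^{-c/s}.
 \label{eq:close}
\end{equation}
Hence $\tilde g_s$ is $(s,2L)$-admissible. Let $m$ be the corresponding solution
of \eqref{eq:marginal}, and define
\[
 \tilde\lambda=\frac{s^2}{\omega[\tilde g_s]^2},\qquad
 \alpha(t)=\begin{cases}m(t/s),&t<s,\\1,&t\geq s.\end{cases}
\]
By \eqref{eq:stability} and \eqref{eq:close},
\begin{equation}
 \tilde\lambda=(1-\tau(s))^{-2}+O(e^{-c/s}),\qquad
 \Pi[\tilde g_s]=\Pi(s)+O(e^{-c/s}).
 \label{eq:tilde}
\end{equation}

\begin{proposition}[The minimizer]
\label{prop:minimizer}
For small $s$ we have $m\in C^1$, $m(0)=0$, and $m'>0$ on $(0,1]$. The function
$\alpha$ is the unique minimizer of $\cP_{\tilde\lambda}$ for the truncated
prior, and $\cE_K(\tilde\lambda)=-\Pi[\tilde g_s]$.
\end{proposition}

\begin{proof}
\emph{Step 1: monotonicity.}
All data are real. So $\av\cdot_\theta$ is the law of $Y_\theta$, where
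$\mathrm dY=mv_1(\theta,Y)\dd\theta+\mathrm dB$ and $Y_0=0$. This law is
symmetric and has full support for $\theta>0$. By \eqref{eq:marginal},
$0\leq m\leq Cs$, and $m(0)=0$ because $v_3$ is odd.

By \eqref{eq:v-bounds}, $|v_2|\leq2$. The Malliavin derivative
$\exp\int_\vartheta^\theta mv_2$ of $Y_\theta$ is therefore at most $2$. Since
$\av{v_3}=0$, the Gaussian Poincar\'e inequality gives
$\av{v_3^2}\leq4\av{v_4^2}$. Differentiating \eqref{eq:marginal} by means of
\eqref{eq:ito}, we get
\[
 2\av{v_2^3}m'=\av{v_4^2}-12m\av{v_2v_3^2}+6m^2\av{v_2^4}
 \geq(1-Cs)\av{v_4^2}.
\]
If $\av{v_4^2}_\theta=0$ for some $\theta>0$, then $v_1(\theta,\cdot)$ is a
bounded polynomial, hence constant. This contradicts \eqref{eq:flat}. Thus
$m'>0$ on $(0,1]$, and $\alpha$ is a distribution function.

\emph{Step 2: the interval $[0,s]$.}
For $t\leq s$ we have $\Phi_\alpha(t,x)=\phi(t/s,x/\sqrt s)$. Hence
$\cP_{\tilde\lambda}(\alpha)=\Pi[\tilde g_s]$. By \eqref{eq:flat},
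$\Gamma(t)=t/\tilde\lambda$ on $[0,s]$. So $U=0$ there, and $U'(s)=U''(s)=0$. By
Lemma~\ref{lem:test} it remains to prove $U\geq0$ on $[s,\infty)$.

\emph{Step 3: small times beyond $s$.}
For $t>s$ we have $\Phi=\Lambda_K$ and
$\Gamma''(t)=\E[\Phi_{xxx}^2-2\Phi_{xx}^3](t,\xi_t)$. Let $s<t\to0$. By the density
bound in Lemma~\ref{lem:test}, $\xi_t\to0$ in probability. Since
$\Lambda_K\to\Lambda$ holomorphically near the origin, $\Phi_{xx}\to1$ and
$\Phi_{xxx}\to0$ in probability. The density bound and conditional Jensen's
inequality also give $\E\Phi_{xxx}^4\leq C\E X^{12}$. As $\Phi_{xx}\geq0$, it
follows that $\limsup\Gamma''\leq-2$.

So there is $t_0>0$, independent of small $s$, such that $U'''=-\Gamma''>0$ on
$(s,t_0]$. Hence $U\geq0$ on $[s,t_0]$.

\emph{Step 4: times beyond $t_0$.}
The density bound and \eqref{eq:immse} give $\Gamma\leq2e^{s/2}D_K'$ on
$[s,\infty)$. Therefore
\[
 U(r)\geq\frac{r^2-s^2}{2\tilde\lambda}-2e^{s/2}D_K(r).
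\]
We have $D_K(r)\leq r/2$, and $D_K\to D$ locally uniformly. So
\eqref{eq:continuous} gives $\delta>0$ with $D_K(r)\leq(1-\delta)r^2/4$ for all
$r\geq t_0$ and large $K$. Since $\tilde\lambda\to1$, we conclude that $U>0$ on
$[t_0,\infty)$ for small $s$.
\end{proof}

\begin{proposition}[Comparison with the exponent]
\label{prop:comparison}
As $\tau\downarrow0$,
\[
 \cE_X\bigl((1-\tau)^{-2}\bigr)=\mathsf E(\tau)+O(e^{-c/\tau}).
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:truncation} gives
$\cE_X(\tilde\lambda)\leq\cE_K(\tilde\lambda)+e^{-c/s}$. For the reverse bound,
let $K'>K$ and test the Parisi functional of the $K'$-truncated prior at the
same $\alpha$. Let $\xi'$ be the associated optimal process. Using its control
in \eqref{eq:control} for the $K$-truncated prior, with $S=s$, we obtain
\[
 \cE_K(\tilde\lambda)-\cE_{K'}(\tilde\lambda)
 \leq\E\log\frac{Q_{K'}(s,\xi_s')}{Q_K(s,\xi_s')}.
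\]
Put $T(x)=\E[e^{xX-sX^2/2};|X|>K]$. Then $Q_{K'}\leq Q_K+T/\pi_K$ and
$Q_K\geq e^{-s/2}$, so the logarithm is at most $CT(\xi_s')$. By
Lemma~\ref{lem:test}, the density of $\xi_s'$ relative to $B_s$ is at most
$e^{s/2}Q_{K'}\leq CQ$. With $X'$ an independent copy of $X$, the right side is
therefore at most
\[
 C\,\E[Q(s,B_s)T(B_s)]=C\,\E[e^{sXX'};|X|>K]\leq e^{-c/s},
\]
uniformly in $K'$. Letting $K'\to\infty$ gives
$\cE_X(\tilde\lambda)=-\Pi[\tilde g_s]+O(e^{-c/s})$. Now apply \eqref{eq:tilde}
and the local Lipschitz continuity of $\cE_X$. The values $\tau(s)$ cover an
interval $(0,\varepsilon)$.
\end{proof}

\section{The contribution of the nearest zeros}
\label{sec:coefficients}

\begin{proposition}[Coefficient asymptotics]
\label{prop:asymptotics}
The coefficients of $\mathsf E$ satisfy \eqref{eq:large-order}.
\end{proposition}

\begin{proof}
\emph{Step 1: an integral for $e_n$.}
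Take the exterior product of \eqref{eq:differential} with $\mathrm d\tau$, and
change variables in Lemma~\ref{lem:pompeiu}. For a small fixed $s_1$,
\begin{equation}
 e_n=\frac1\pi\int_{|s|<s_1}
 \Bigl(\av{\db g_s}_1\,\partial\tau-\av{\cR_s}_1\frac{\db\tau}s\Bigr)
 \frac{\mathrm dA(s)}{\tau(s)^{n+1}}+O(C^n).
 \label{eq:en}
\end{equation}
Put $a=\rho^2/2$ and $S_n=(n/(ea))^n$. Stirling's formula gives
$(2n-1)!!\,\rho^{-2n}\sim\sqrt2S_n$. We call a term \emph{negligible} if it is
$O(e^{-cn}S_n)$.

\emph{Step 2: localization.}
For $a'>0$ and a nonempty closed set $V\subset(0,\infty)$,
\begin{equation}
 \int_{\substack{|s|<s_1\\n|s|\in V}}
 \frac{e^{-a'/|s|+C/\sqrt{|s|}}}{|s|^C|\tau(s)|^{n+1}}\dd A(s)
 \leq n^n\exp\Bigl(-n\inf_{u\in V}\Bigl(\frac{a'}u+\log u\Bigr)+o(n)\Bigr).
 \label{eq:laplace}
\end{equation}
To see this, put $u=n|s|$. On compact ranges of $u$ we have
$|\tau/s|^{-n}=O(1)$. For very small or very large $u$, use
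$|\tau|\geq|s|/2$, which bounds the integrand by
$Ce^{-a'n/(2u)}(2n/u)^n$. The function $a'/u+\log u$ has its only minimum at
$u=a'$, with value $1+\log a'$.

By Lemmas~\ref{lem:density} and~\ref{lem:data}(c), the two averages in
\eqref{eq:en} are integrals over a range of $y$ on which
$|p(y)|\leq2\gamma(y)\leq e^{-a/|s|+C/\sqrt{|s|}}$. The second term of
\eqref{eq:en} has the additional factor \eqref{eq:dbar-small}. It is negligible
by \eqref{eq:laplace} with some $a'>a$.

For the first term, let $s_j(y)=\zeta_j(1/|y|)^2/y^2$. By \eqref{eq:nu} and
\eqref{eq:gs},
\[
 \frac1\pi\db g_s(y)=\chi(|s|y^2)\sum_j
 \frac{\nu_{y^{-2}}(s/s_j(y))}{\overline{s_j(y)}}
\]
for $|s|y^2>\rho^2/4$, and $\db g_s(y)=0$ otherwise. We treat each summand
separately. Fix a small $\delta>0$. By \eqref{eq:laplace}, the region where
$|s|y^2\geq\rho^2(1+\delta/4)$ or $|n|s|/a-1|\geq\delta/4$ is negligible.

Substitute $s=s_j(y)x$. On the support of the summand, $x$ lies within $y^{-2}$
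of $[1,\infty)$. For large $n$, the remaining region is contained in the box
\begin{equation}
 \Bigl|\frac{y^2}{2n}-1\Bigr|\leq\delta,\qquad |x|\leq1+\delta.
 \label{eq:box}
\end{equation}
We may therefore let $\delta=\delta_n\geq n^{-1/10}$ tend to zero so slowly that
the complement of the box contributes $O(e^{-n^{2/3}}S_n)$.

\emph{Step 3: the box.}
Let $j=(z,r)$. Uniformly on the support within \eqref{eq:box}, we have $\chi=1$,
$p/\gamma\to1$, $\partial\tau\to1$ and $ns\to z^2/2$. By \eqref{eq:tau} and
\eqref{eq:zeta},
\[
 \Bigl(\frac{\tau(s)}s\Bigr)^{-n-1}\to e^{c_Xz^2/2},\qquad
 s_j(y)^{-n}=z^{-2n}(|y|-r)^{2n}e^{-b_zz}(1+o(1)).
\]
The box thus contributes
\[
 z^{-2n}e^{c_Xz^2/2-b_zz}\iint\gamma(y)(|y|-r)^{2n}\,
 \frac{\nu_{y^{-2}}(x)}{x^{n+1}}\,(1+o(1))\dd A(x)\dd y.
\]
With $\eta=y^{-2}=O(1/n)$, equation \eqref{eq:nu} and the mean value property
give
\[
 \int_\C\frac{\nu_\eta(x)}{x^{n+1}}\dd A=\frac1n,\qquad
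 \int_\C\frac{\nu_\eta(x)}{|x|^{n+1}}\dd A\leq\frac{(1-\eta)^{-n}}n=O(1/n).
\]
The part $|x|>1+\delta_n$ is $o(1/n)$. The second estimate controls the error
factor $1+o(1)$. So the $x$-integral is $(1+o(1))/n$, uniformly in $y$.

For the $y$-integral write $|y|-r=\sqrt{2n}+u$. By Stirling's formula,
\[
 \frac{2\gamma(\sqrt{2n}+u)(\sqrt{2n}+u)^{2n}}{(2n-1)!!}
 \longrightarrow\frac{e^{-u^2}}{\sqrt\pi},
\]
and the left side is at most $Ce^{-u^2/2}$. Moreover,
$\gamma(y)=\gamma(\sqrt{2n}+u)e^{-r(\sqrt{2n}+u)-r^2/2}$. By dominated
convergence, the box contributes
\[
 \frac{(2n-1)!!}n\,e^{-r\sqrt{2n}-r^2/4}\,z^{-2n}e^{c_Xz^2/2-b_zz}(1+o(1)).
\]

\emph{Step 4: the sum over $j$.}
The roots of a Hermite polynomial are symmetric about zero. By interlacing, the
largest root increases strictly with the degree. The dominant indices are
therefore $j=(z,-r_k)$ with $z\in\mathcal Z$. Summing gives
\eqref{eq:large-order}.
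\end{proof}

\section{Discontinuous transitions}
\label{sec:first-order}

\begin{proof}[Proof of Theorem~\ref{thm:first-order}]
For $\alpha\equiv1$ we have $\cP_\lambda(\alpha)=0$ and
$U(r)=r^2/(2\lambda)-2D(r)$. By Lemma~\ref{lem:test}, $\cE_X=0$ for
$\lambda\leq\lambda_c$.

Now let $\alpha$ equal a constant $m$ on $[0,s)$ and $1$ afterwards. The
Cole--Hopf transformation gives
\[
 \cP_\lambda(\alpha)=f(m,s)+\frac{(1-m)s^2}{4\lambda},\qquad
 f(m,s)=\frac1m\log\int\gamma_s(x)Q(s,x)^m\dd x.
\]
Since $X$ is bounded, $Q(s,x)/Q(s_*,x)$ is close to $1$ for complex $s$ near
$s_*$, uniformly in real $x$. So $f$ is holomorphic near $(1,s_*)$. Also
$f(1,s)=0$ and $f_m(1,s)=D(s)$. Thus
\[
 \cP_\lambda(\alpha)=(m-1)\Psi(m,s,\lambda),\qquad
 \Psi(1,s,\lambda)=D(s)-\frac{s^2}{4\lambda},
\]
with $\Psi$ holomorphic.

Formula \eqref{eq:control}, with $S=s$, holds for every constant $m>0$. Inserting
the optimal control for $m=1$ gives a lower bound for $f(\cdot,s)$ that is exact
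at $m=1$. Hence
\[
 2\Psi_m(1,s,\lambda)=f_{mm}(1,s)
 \geq\E\Bigl[\Lambda_{zz}(s,\xi_s)\Bigl(\int_0^su\dd t\Bigr)^2\Bigr]>0.
\]
Consider the stationarity equations $\Psi_s=0$ and $\Psi+(m-1)\Psi_m=0$. They
hold at $(1,s_*,\lambda_c)$, where their Jacobian in $(s,m)$ is
$2\Psi_{ss}\Psi_m\neq0$. So they have a holomorphic solution
$(m(\lambda),s(\lambda))$, and $m'(\lambda_c)=-\Psi_\lambda/(2\Psi_m)<0$.

Let $\lambda>\lambda_c$ be close to $\lambda_c$, so that $m<1$. We check that the
resulting $\alpha$ is the minimizer. Within the two-parameter family,
\eqref{eq:subgradient} shows that $\cP_\lambda$ and $\frac12(1-m)U(s)$, with $U$
held fixed, have the same gradient. Hence $U(s)=U'(s)=0$. Also $U(0)=U'(0)=0$.

As $\lambda\downarrow\lambda_c$, the Cole--Hopf formula and bounded convergence
give $\Gamma'\to2D''$ locally uniformly. So $U$ tends to
$r^2/(2\lambda_c)-2D(r)$ in $C^2$ on compact sets. This limit vanishes only at
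$0$ and $s_*$, and its second derivative is positive at both points. Since
$\Gamma\leq\|X\|_\infty^2$, we also have $U(r)>0$ for large $r$, uniformly in
$\lambda$. Therefore $U\geq0$, and Lemma~\ref{lem:test} gives
\[
 \cE_X(\lambda)=(1-m)\Psi=(1-m(\lambda))^2\,\Psi_m(m(\lambda),s(\lambda),\lambda).
\]
This function is holomorphic at $\lambda_c$ and has a double zero there.
\end{proof}

\section{Completion, examples, and interpretation}
\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:coefficients}]
Lemma~\ref{lem:pompeiu}, Proposition~\ref{prop:comparison} and the inequality
$e^{-c/\tau}\leq n!(\tau/c)^n$ give \eqref{eq:gevrey}. The first coefficients
are in Proposition~\ref{prop:differential}, and \eqref{eq:large-order} is
Proposition~\ref{prop:asymptotics}.

It remains to exclude cancellation. The numbers $\rho^2/z^2$, for
$z\in\mathcal Z$, are distinct and have modulus one. The amplitudes
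$C_z=e^{c_Xz^2/2-b_zz}$ are nonzero. So the Ces\`aro means of
$|\sum_zC_z(\rho/z)^{2n}|^2$ converge to $\sum_z|C_z|^2>0$, and the sum does not
tend to zero. Hence $\limsup|e_n/n!|^{1/n}=2/\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X$ be non-Gaussian. If $\cE_X$ were analytic from the right, then
\eqref{eq:gevrey} would identify $\sum e_n\tau^n$ with a convergent Taylor
series. This contradicts Theorem~\ref{thm:coefficients}.

Let $X$ be Gaussian. We use the limiting free energy of the spherical SK model
\cite{KTJ,BL}. It is $F(b)=b^2/4$ for $b\leq1$ and
$F(b)=b-\frac12\log b-\frac34$ for $b\geq1$. By convexity, the convergence is
locally uniform in $b$. The bound
$|H_N(x)|\leq\sqrt{\lambda/(2N)}\,\|\mathbf Z\|_{\mathrm{op}}|x|^2$ controls
large $|x|$ and gives uniform integrability. Laplace's method in the variable
$u=|x|^2/N$ therefore yields
\[
 -\cE_X(\lambda)=\sup_{u>0}\Bigl\{F(\sqrt\lambda\,u)-\frac{\lambda u^2}4
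 -\frac{u-1-\log u}2\Bigr\}.
\]
For $\lambda\geq1$ the maximum is at $u=(2\sqrt\lambda-1)/\lambda$. This gives
\eqref{eq:gaussian}, which is analytic at $\tau=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frsb}]
For small $s$, the truncation in Section~\ref{sec:actual} leaves a bounded prior
unchanged. By \eqref{eq:stability}, $\tilde\lambda$ is continuous in $s$, and by
\eqref{eq:tilde} it equals $1+2s+O(s^2)$. So it takes every value in some
interval $(1,1+\varepsilon)$. Proposition~\ref{prop:minimizer} and
\eqref{eq:m-omega} finish the proof.
\end{proof}

Condition \eqref{eq:continuous} holds whenever the posterior variance
$V=\Lambda_{zz}(s,sX+B_s)$ never exceeds $1$. In that case
$2D''=\E V^2\leq\E V<1$ for $s>0$. This covers Gaussian and sign priors. It also
covers the uniform prior, because a log-concave law on an interval has variance
at most that of the uniform law. By the entropy power inequality,
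$I_{\sqrt tX_1+\sqrt{1-t}X_2}\geq tI_{X_1}+(1-t)I_{X_2}$ for independent
$X_1,X_2$. So \eqref{eq:continuous} is preserved by normalized independent sums.

\begin{example}[Sums of signs]
Let $X=(\epsilon_1+\dots+\epsilon_k)/\sqrt k$ with independent random signs. The
nearest zeros of $M$ are $\pm i\pi\sqrt k/2$. They have multiplicity $k$, and
$b_z=0$ and $\kappa=-2/k$. Therefore
\[
 e_n\sim\frac{(2n-1)!!}n\Bigl(-\frac4{\pi^2k}\Bigr)^n
 \exp\Bigl(r_k\sqrt{2n}-\frac{r_k^2}4-\frac{\pi^2}8\Bigl(k+1+\frac1k\Bigr)\Bigr).
\]
For $k=1$, the quantity $\log2+\lambda/4-\cE_X(\lambda)$ is the SK free energy at
temperature $1-\tau$. The growth rate and the alternating sign agree with the
Borel singularity at $-\pi^2/8$ proposed in \cite{CR}. The value
$m(1)\sim2\tau$ from \eqref{eq:m-omega} agrees with \cite[Eq.~(12)]{CR}.
\end{example}

\begin{example}[Uniform prior]
For the uniform law on $[-\sqrt3,\sqrt3]$ we have $z=i\pi/\sqrt3$, $b_z=-1/z$ and
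$\kappa=-6/5$. Hence
\[
 e_n\sim e^{1-49\pi^2/150}\,\frac{(2n-1)!!}n\Bigl(-\frac3{\pi^2}\Bigr)^n.
\]
\end{example}

Every prior satisfying \eqref{eq:prior} and \eqref{eq:continuous} has the same
threshold and the same leading exponent $\tau^3/6$. The large-order
coefficients, in contrast, determine the zero-free radius $\rho$ of $M$. In
\eqref{eq:large-order}, the continuous part of the Parisi measure enters only
through the term $\kappa^2/4$ in $c_X$.

Symmetry of the prior is used in two essential places. It makes $m$ small, so
that \eqref{eq:pde} can be solved for steep complex data. It also gives the
zeros $z$ and $-z$ equal amplitudes, so that they cannot cancel. We do not treat
skewed priors, or the degenerate transitions excluded from
Theorem~\ref{thm:first-order}.

\begin{thebibliography}{99}

\bibitem{AC} A. Auffinger and W.-K. Chen, The Parisi formula has a unique
minimizer, \emph{Comm. Math. Phys.} 335 (2015), 1429--1444.

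\bibitem{BL} J. Baik and J. O. Lee, Fluctuations of the free energy of the
spherical Sherrington--Kirkpatrick model, \emph{J. Stat. Phys.} 165 (2016),
185--224.

\bibitem{BW} C. M. Bender and T. T. Wu, Anharmonic oscillator. II. A study of
perturbation theory in large order, \emph{Phys. Rev. D} 7 (1973), 1620--1636.

\bibitem{Chen} H.-B. Chen, Self-overlap correction simplifies the Parisi
formula for vector spins, \emph{Electron. J. Probab.} 28 (2023);
arXiv:2303.16284.

\bibitem{CR} A. Crisanti and T. Rizzo, Analysis of the $\infty$-replica symmetry
breaking solution of the Sherrington--Kirkpatrick model, \emph{Phys. Rev. E} 65
(2002), 046137; arXiv:cond-mat/0111037.

\bibitem{Dynkin} E. M. Dyn'kin, The pseudoanalytic extension,
\emph{J. Anal. Math.} 60 (1993), 45--70.

\bibitem{EKJ} A. El Alaoui, F. Krzakala, and M. I. Jordan, Fundamental limits
of detection in the spiked Wigner model, \emph{Ann. Statist.} 48 (2020),
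863--885.

\bibitem{GT} F. Guerra and F. L. Toninelli, The thermodynamic limit in mean
field spin glass models, \emph{Comm. Math. Phys.} 230 (2002), 71--79.

\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, Mutual information and minimum
mean-square error in Gaussian channels, \emph{IEEE Trans. Inform. Theory} 51
(2005), 1261--1282.

\bibitem{JT16} A. Jagannath and I. Tobasco, A dynamic programming approach to
the Parisi functional, \emph{Proc. Amer. Math. Soc.} 144 (2016), 3135--3150.

\bibitem{JT17} A. Jagannath and I. Tobasco, Some properties of the phase
diagram for mixed $p$-spin glasses, \emph{Probab. Theory Related Fields} 167
(2017), 615--672.

\bibitem{KTJ} J. M. Kosterlitz, D. J. Thouless, and R. C. Jones, Spherical model
of a spin-glass, \emph{Phys. Rev. Lett.} 36 (1976), 1217--1220.

\bibitem{LM} M. Lelarge and L. Miolane, Fundamental limits of symmetric
low-rank matrix estimation, \emph{Probab. Theory Related Fields} 173 (2019),
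859--929.

\bibitem{Lopatto} P. Lopatto, Full replica symmetry breaking in the
Sherrington--Kirkpatrick model, arXiv:2607.11756 (2026).

\bibitem{Panchenko} D. Panchenko, Free energy in the generalized
Sherrington--Kirkpatrick mean field model, \emph{Rev. Math. Phys.} 17 (2005),
793--857.

\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, Optimality
and sub-optimality of PCA I: Spiked random matrix models, \emph{Ann. Statist.}
46 (2018), 2416--2451.

\bibitem{SD} H.-J. Sommers and W. Dupont, Distribution of frozen fields in the
mean-field theory of spin glasses, \emph{J. Phys. C} 17 (1984), 5785--5793.

\bibitem{Zhang} Y. Zhang, Zero-SNR analyticity of the scalar MMSE is equivalent
to Gaussianity, arXiv:2609.15048 (2026).

\bibitem{Zhou} Y. Zhou, Existence of full replica symmetry breaking for the
Sherrington--Kirkpatrick model at low temperature, arXiv preprint (2025).

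\end{thebibliography}

\end{document}
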